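# Interference Mitigation Through a Backhaul Network: When the Cheeger Constant Determines the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tse determined how much interference two receivers can remove by conferencing over rate-limited links. We study the same question for $K$ receivers joined by a backhaul network. Direct links have strength $\mathsf{SNR}$, cross links have strength $\mathsf{SNR}^\alpha$, and all results hold for almost all channel coefficients.

Suppose that each backhaul link has the same capacity in both directions, and that the network either is planar with all receivers on the outer face or has no $K_{2,3}$ minor. For $2/3\le\alpha\le2$ we prove that the symmetric number of generalized degrees of freedom is $\max(1,\alpha)-\frac12(\alpha-\phi)^+$, where $\phi$ is the Cheeger constant of the backhaul. For every $\alpha>0$, such a backhaul attains the degrees of freedom of full cooperation if and only if $\phi\ge\alpha$. A new outer bound shows that on every graph with a $K_{2,3}$ minor, the formula fails for some capacities and some placement of receivers. Finally, in contrast to the two-user case, no fixed number of conferencing rounds is optimal: on an odd ring with $\alpha=\phi=1$, the best $r$-round strategy loses $\Theta(1/r)$ degrees of freedom.

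## I. Introduction

Receivers that share their observations can cancel interference. In a cellular uplink they share them over a wired backhaul of limited capacity. Wang and Tse [1] asked what one bit of such cooperation is worth, and found the capacity region of the two-user channel to within two bits. For the symmetric channel with $\mathsf{INR}=\mathsf{SNR}^\alpha$ and conferencing links of capacity $\kappa\log\mathsf{SNR}$, their result gives

$$
d=\max(1,\alpha)-\tfrac12(\alpha-\kappa)^+,\qquad 2/3\le\alpha\le2, \tag{1}
$$

generalized degrees of freedom (g.d.o.f.) per user. Their strategy needs at most two rounds of conferencing.

The closest results for more users concern $\alpha=1$ and a total backhaul load that may be spread freely over a complete graph. Ntranos, Maddah-Ali and Caire [2] solved the three-user case with an iterative scheme called cooperation alignment. Kananian, Maddah-Ali and Khalaj [3] showed that for even $K$ it is optimal to time-share between no cooperation and decoding at one central node. They left a gap for odd $K$.

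A backhaul, however, is usually a given network, such as a ring, a tree or a mesh, in which each link has its own capacity. Every receiver needs a different linear combination of all the received signals, and these combinations must be computed together in a network with cycles. How much interference can a given network remove?

We answer this question for a large class of networks, with any number of users and any link capacities that are equal in the two directions. Consider the sets of nodes that contain at least one and at most half of the receivers. Let $\phi$ be the smallest capacity per receiver entering such a set. This is the Cheeger constant of the backhaul. For almost all channel coefficients we prove the following.

1. If the backhaul is planar with all receivers on its outer face, or has no $K_{2,3}$ minor, then (1) holds with $\kappa$ replaced by $\phi$. For every $\alpha>0$, the g.d.o.f. of full cooperation are reached exactly when $\phi\ge\alpha$ (Theorem 5.3).
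2. A graph obeys this law for all such capacities and all placements of receivers if and only if it has no $K_{2,3}$ minor (Theorem 5.6).
3. On a ring with an odd number of receivers and $\alpha=\phi=1$, the optimal loss with $r$ rounds is $\Theta(1/r)$ (Theorem 6.1). Unbounded interaction is therefore necessary already for three users.

All outer bounds apply to arbitrary strategies, linear or not.

The strategy rests on two observations. First, if $K$ streams are routed so that every two of them meet at some node, then local mixing can produce a generic $K\times K$ linear transformation. No node has to see all the streams. Second, the feedback loops created by this mixing can be resolved causally at no cost in degrees of freedom.

Several ingredients come from earlier work. The modulation is that of real interference alignment [5], [6], arranged in power levels as in [7], [8]. Our resolution of loops extends the three-user scheme of [2] to general networks. It uses the algebraic treatment of cyclic networks in [9], [10] and a Jacobian test as in [11]. The routes come from the Okamura–Seymour theorem [12]. The cut-set bound adapts arguments of [1], [3]. The graph $K_{2,3}$ is a classical obstruction for multicommodity flow [12], and entropy bounds for unicast traffic on it appear in [13], [14]. The effect of limiting the number of rounds in Wyner's locally connected network is studied in [4].

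Section II formulates the problem and Section III motivates the strategy, which is described in Section IV. Section V gives the outer bounds and the characterization. Section VI treats the number of rounds, and Section VII evaluates particular networks. Longer proofs are in the appendices.

## II. Problem Formulation

### A. Channel Model

*1) Transmitter-receiver links.* There are $K\ge2$ users, and

$$
y_k=\sqrt{\mathsf{SNR}}\,g_{kk}x_k+\sqrt{\mathsf{INR}}\sum_{j\ne k}g_{kj}x_j+z_k,\qquad \mathsf{INR}=\mathsf{SNR}^\alpha,\quad\alpha>0.
$$

The noises are i.i.d. $\mathcal{CN}(0,1)$, and each input has average power at most one. The matrix $g\in\mathbb C^{K\times K}$ is fixed and known everywhere. **All results hold for $g$ outside a Lebesgue-null set that depends only on $K$.**

*2) Backhaul links.* The backhaul has a finite node set $V$. Each receiver is placed at a node. A node may hold several receivers or none, but no node holds all of them. The noiseless link from $u$ to $v$ carries $\kappa_{uv}\log\mathsf{SNR}$ bits per channel use. The backhaul is *symmetric* if $\kappa_{uv}=\kappa_{vu}$, and we then regard it as an undirected graph with capacities.

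For $U,U'\subseteq V$, let $n(U)$ be the number of receivers in $U$, and let $\kappa(U,U')=\sum_{u\in U,\,v\in U'}\kappa_{uv}$.

**Definition 2.1 (Cheeger constant).**

$$
\phi:=\min_{U:\ 1\le n(U)\le K/2}\frac{\kappa(U^c,U)}{n(U)}.
$$

### B. Strategies, Rates, and Degrees of Freedom

The messages $m_1,\dots,m_K$ are independent and uniform, each of rate $R$. Transmitter $k$ encodes $m_k$ into a block of length $N$.

The nodes then exchange symbols in finitely many rounds. In each round, a node sends on each outgoing link a function of the blocks received at that node and of the symbols it received in earlier rounds. The alphabets are fixed in advance. On link $(u,v)$, the logarithms of their sizes sum to at most $N\kappa_{uv}\log\mathsf{SNR}$. Finally, the node of receiver $k$ estimates $m_k$.

This model contains the causal model of [1]. Conversely, our strategies use a number of rounds that does not depend on $N$, so they can be pipelined in that model.

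**Definition 2.2 (Symmetric g.d.o.f.).** Let $C_{\rm sym}$ be the supremum of the rates $R$ achievable with vanishing error probability. Then

$$
d:=\lim_{\mathsf{SNR}\to\infty}\frac{C_{\rm sym}}{\log\mathsf{SNR}}.
$$

We define $d_r$ in the same way for strategies with at most $r$ rounds. Upper bounds on these quantities refer to the limit superior, and lower bounds to the limit inferior.

### C. Notations

We write $q=\max(1,\alpha)$, $s=\lfloor K/2\rfloor$ and $(a)^+=\max(a,0)$. The matrix $g_{\rm off}$ is $g$ with its diagonal set to zero. Logarithms are to base 2, and block superscripts are omitted.

## III. Motivation of the Strategy

Take $K=3$ and $\alpha=1$, and ignore the noise. Let the backhaul be a directed triangle whose links carry one signal each. Receiver $k$ needs the $k$th entry of $g^{-1}y$. Collecting the observations at one node and returning the results would put two signals on each link.

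Suppose instead that node $k$ sends

$$
\sigma_k=y_k+b_k\sigma_{k-1}
$$

to its successor, and outputs $c_ky_k+c_k'\sigma_{k-1}$. Two questions arise.

The first is whether these nine coefficients can produce a generic matrix. When $b_k=c_k=0$ and $c'_k=1$, the network forwards stream $k$ to node $k+1$. Any two streams are present together at some node, where a small change of one coefficient leaks one stream into the other. To first order, all nine matrix entries can therefore be moved independently. This argument uses only the fact that the routes meet pairwise.

The second question is how to begin, since each $\sigma_k$ depends on its predecessor. Suppose the signals were power series in $b_1,b_2,b_3$. The terms of degree $t$ in $\sigma_k$ would depend only on terms of lower degree in $\sigma_{k-1}$. The nodes could then proceed one degree at a time, and no coefficient would be sent twice. Real interference alignment lets signals behave as such formal expressions. For the triangle this is, in essence, the mechanism of [2].

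## IV. A Multi-Round Strategy

The transmission scheme turns the Gaussian channel into a noiseless algebraic one. The cooperative protocol then evaluates a linear transformation over the backhaul.

### A. Transmission Scheme

We divide the range $[0,q)$ of power exponents into *levels*, which are grouped into *chains*. A level of depth $a$ and width $\omega$ occupies $[a,a+\omega)$.

If $\alpha=1$, there is one chain, consisting of one level of width 1. Otherwise put $\delta=|1-\alpha|$ and write $q=(\ell_0+\theta)\delta$, with $\ell_0$ an integer and $0\le\theta<1$. There are two chains:

- $\ell_0+1$ levels of width $\theta\delta$, at depths $0,\delta,\dots,\ell_0\delta$ (omitted if $\theta=0$);
- $\ell_0$ levels of width $(1-\theta)\delta$, at depths $\theta\delta,(\theta+1)\delta,\dots,(\theta+\ell_0-1)\delta$.

Write $\ell$ for the length of a chain and $\omega$ for its width. Summing over chains,

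$$
\sum\ell\omega=q,\qquad\text{and}\qquad\sum\omega=\delta\ \text{ if }\alpha\ne1. \tag{2}
$$

Let $\xi$ consist of the entries of $g$ and finitely many auxiliary variables. On level $i$ of a chain, transmitter $k$ sends an integer polynomial $X_k^i$ in $\xi$. With $X_k^0=0$, define the polynomials

$$
Y_k^i=\begin{cases}
g_{kk}X_k^i+(g_{\rm off}X^{i-1})_k,&\alpha<1,\\
(gX^i)_k,&\alpha=1,\\
(g_{\rm off}X^i)_k+g_{kk}X_k^{i-1},&\alpha>1.
\end{cases} \tag{3}
$$

**Lemma 4.1 (Removal of noise).** Fix a small $\epsilon>0$. For each receiver fix a set of $\mu\ge2$ monomials in $\xi$ that contains 1. On a chain of width $\omega$, let $M=\lfloor\mathsf{SNR}^{(\omega-\epsilon)/\mu}\rfloor$. Suppose that the $X_k^i$ have bounded degree and coefficients in $\{0,\dots,M-1\}$, and that each $Y_k^i$ involves only the monomials of receiver $k$.

Then the $X_k^i$ can be transmitted in one channel use so that each receiver recovers all its polynomials $Y_k^i$. The error probability tends to zero uniformly as $\mathsf{SNR}\to\infty$.

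*Proof:* See Appendix A. ∎

### B. Cooperative Protocol

A *circuit* is a finite directed multigraph on $V$. Its arcs are called *wires*. Each receiver supplies one input and takes one output at its node. The input ports of a node are its incoming wires and its receivers' inputs. The output ports are its outgoing wires and its receivers' outputs.

Each output port carries a linear combination of the input ports of the same node. The coefficients are distinct indeterminates, collectively denoted by $w$. For an input vector $Y$, the wire signals $\sigma$ and the outputs satisfy

$$
\sigma=W_1\sigma+W_2Y,\qquad\text{output}=W_3\sigma+W_4Y,
$$

where each entry of each $W_i$ is zero or an indeterminate. The transfer matrix is

$$
T(w)=W_4+W_3(I-W_1)^{-1}W_2 .
$$

**Definition 4.2.** A circuit is *universal* if the $K^2$ entries of $T(w)$ are algebraically independent over $\mathbb Q$.

For a nonzero polynomial in $w$, let $\operatorname{ord}$ be the lowest total degree of its terms. This defines a valuation on $\mathbb Q(w)$ that is trivial on $\mathbb Q$. For a finite extension $\mathbb F$ of $\mathbb Q(w)$, we fix an extension of $\operatorname{ord}$ to $\mathbb F$.

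**Lemma 4.3 (Resolution of loops).** Suppose that the inputs lie in $\mathbb F$, and that all wire signals that can occur lie in a fixed finite-dimensional $\mathbb Q$-subspace $\mathcal S\subset\mathbb F$. Then the nodes can compute $TY$ causally by sending on each wire only the $\dim\mathcal S$ coordinates of its signal in a suitable basis. The number of rounds is the number of values of $\operatorname{ord}$ on $\mathcal S\setminus\{0\}$.

*Proof:* Elements of distinct orders are linearly independent, so there are finitely many values $\gamma_1<\dots<\gamma_r$. Put $\mathcal S_t=\{\sigma\in\mathcal S:\operatorname{ord}\sigma\ge\gamma_t\}$ and $\mathcal S_{r+1}=0$. Choose a basis adapted to this flag.

We maintain the following property: before round $t$, both ends of every wire $e$ know $\sigma_e$ modulo $\mathcal S_t$. This is vacuous for $t=1$. Let $\tilde\sigma_e$ be the representative whose unknown coordinates are zero. The tail of $e$ can form $\sigma'_e=(W_1\tilde\sigma+W_2Y)_e$. Every nonzero entry of $W_1$ has order 1, so

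$$
\operatorname{ord}(\sigma_e-\sigma'_e)>\gamma_t .
$$

Any two elements of $\mathcal S$ satisfying this inequality differ by an element of $\mathcal S_{t+1}$. The tail therefore knows $\sigma_e$ modulo $\mathcal S_{t+1}$, and it sends the $\dim(\mathcal S_t/\mathcal S_{t+1})$ new coordinates. After round $r$ the wire signals are known exactly, and the outputs are computed locally. ∎

### C. Achievable Degrees of Freedom

**Definition 4.4.** A backhaul *supports rate* $\lambda$ if there is a finitely supported probability distribution on universal circuits such that

$$
\lambda\,\mathrm E[\text{number of wires from }u\text{ to }v]\le\kappa_{uv}\qquad\text{for all }u\ne v.
$$

**Theorem 4.5 (Achievable g.d.o.f.).** Suppose that a backhaul, symmetric or not, supports rate $\lambda$.

(a) If $\lambda\ge\alpha$, then $d\ge q$.

(b) If $2/3\le\alpha\le2$, then $d\ge q-\frac12(\alpha-\lambda)^+$.

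(c) If $\alpha=1\le\lambda$, then $d_r\ge1-C/r$ for all $r\ge1$, with $C$ independent of $r$.

*Proof:* See Appendix B. There we identify the channel matrix, or its inverse, with the transfer matrix of a circuit up to diagonal terms, and combine Lemmas 4.1 and 4.3. ∎

To verify universality, it suffices to find a complex point $w_0$ at which $I-W_1$ is invertible and the differential of $T$ is onto. The image of $T$ then contains an open set, so no nonzero polynomial vanishes on it.

Let $w_{ba}$ be the coefficient from input port $a$ to output port $b$ of a node. Differentiating the circuit equations gives

$$
\partial T/\partial w_{ba}=c_b\,\rho_a. \tag{4}
$$

Here the row $\rho_a$ expresses the signal at $a$ in terms of the inputs. The column $c_b$ is the response of the outputs to a unit signal added at $b$.

**Lemma 4.6 (Walks that meet pairwise).** Let $\pi$ be a permutation of the receivers. For each $k$, take a walk, possibly of length zero, from the node of receiver $k$ to the node of receiver $\pi(k)$. If every two walks share a node, then the circuit with one wire for each step of each walk is universal.

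*Proof:* Let $w_0$ forward input $k$ along walk $k$ to output $\pi(k)$, with all other coefficients zero. Then $W_1$ is nilpotent. Given $j$ and $k$, possibly equal, choose a node on both walks. At that node let $a$ be an input port of walk $j$ and $b$ an output port of walk $k$. By (4), $\partial T/\partial w_{ba}$ is the matrix unit in position $(\pi(k),j)$. These matrices span $\mathbb C^{K\times K}$. ∎

## V. Characterization of the Generalized Degrees of Freedom

### A. Outer Bounds

Both bounds below hold for any backhaul, symmetric or not.

**Lemma 5.1 (Cut-set bound).** For every $\alpha>0$, $\;d\le q-\frac12(\alpha-\phi)^+$.

**Lemma 5.2 (Five-part bound).** Let $\alpha=1$ and $K=2p+3$ with $p\ge0$. Partition $V$ into $A,B,C_1,C_2,C_3$, where $n(A)=n(B)=p$ and $n(C_i)=1$. With $C=C_1\cup C_2\cup C_3$,

$$
K(2d-1)\le2\kappa(A,B)+\kappa(A,C)+\kappa(C,B)+\sum_{i\ne j}\kappa(C_i,C_j). \tag{5}
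$$

*Proof:* Both lemmas are proved in Appendix C. The first is a Z-channel bound across one cut. The second adds the information available to the three sets $B\cup C_i$ and subtracts the information available to $B$. ∎

### B. The Cheeger Law

**Theorem 5.3.** Suppose that the backhaul is symmetric and that its graph either

- has a planar drawing with all receivers on the outer face, or
- has no $K_{2,3}$ minor.

Then

$$
d=\max(1,\alpha)-\tfrac12(\alpha-\phi)^+\qquad\text{for }2/3\le\alpha\le2. \tag{6}
$$

Moreover, for every $\alpha>0$, we have $d=\max(1,\alpha)$ if and only if $\phi\ge\alpha$.

*Proof:* By Lemma 5.1 and Theorem 4.5, it suffices to show that the backhaul supports rate $\phi$. This is trivial if $\phi=0$. Otherwise divide all capacities by $\phi$, so that

$$
\kappa(U^c,U)\ge\min\{n(U),K-n(U)\}\qquad\text{for all }U\subseteq V. \tag{7}
$$

Lemmas 5.4 and 5.5 show that the rescaled backhaul supports rate 1. ∎

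### C. Planar Networks

We use the fractional form of the Okamura–Seymour theorem [12]. Consider an undirected plane graph with capacities, and demands between nodes on its outer face. If the capacity of every cut is at least the total demand that it separates, then a multicommodity flow meets all the demands.

**Lemma 5.4.** A symmetric planar backhaul with all receivers on the outer face supports rate 1 if it satisfies (7).

*Proof:* Draw the graph inside a disk. Join each receiver's node to its own point of the boundary circle, by curves that cross neither each other nor the graph. Number the receivers modulo $K$ in the cyclic order of these points.

For each $k$, place a demand $1/2$ between receivers $k$ and $k+s$. Since $k\mapsto k+s$ is a permutation, a set $U$ separates at most $2\min\{n(U),K-n(U)\}$ of these $K$ pairs. By (7), the required flow exists.

Decompose the flow into paths. For each $k$, choose a path $P_k$ of commodity $k$ with probability proportional to its flow. The expected number of chosen paths through an edge $uv$ is at most $2\kappa_{uv}$. With probability $1/2$ orient every $P_k$ from $k$ to $k+s$, and otherwise orient all of them backwards. The expected number of steps from $u$ to $v$ is then at most $\kappa_{uv}$.

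It remains to check that the paths meet. Any two indices can be written as $k$ and $k+t$ with $1\le t\le s$. If $t=s$, the two paths share an endpoint. If $t<s$, the points $k,\ k+t,\ k+s,\ k+t+s$ are distinct and occur in this cyclic order, because $t+s<K$. The two paths, extended to the circle, must then intersect. By planarity they share a node. Lemma 4.6 completes the proof. ∎

### D. Networks Without a $K_{2,3}$ Minor

**Lemma 5.5.** A symmetric backhaul with no $K_{2,3}$ minor supports rate 1 if it satisfies (7).

*Proof:* See Appendix D. All signals can be moved to one central block of the graph, which is outerplanar or equal to $K_4$. The case of $K_4$ needs one further universal circuit. ∎

### E. Networks With a $K_{2,3}$ Minor

**Theorem 5.6.** Let $G$ be a finite graph. Formula (6) holds for every $K$, every placement of the receivers and all symmetric capacities on the edges of $G$ if and only if $G$ has no $K_{2,3}$ minor.

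*Proof:* One direction is Theorem 5.3. For the other, take the five connected branch sets of a $K_{2,3}$ minor and put one receiver in each. Give capacity 2 to the edges inside branch sets, capacity $2/3$ to six edges representing the minor, and capacity zero to all other edges.

Every nontrivial cut of $K_{2,3}$ has at least two edges, and the smallest cut separating two vertices from three has three edges. A cut that splits a branch set has capacity at least 2. Hence $\phi=1$, and (6) predicts $d=1$ at $\alpha=1$.

Apply (5) with $A$ and $B$ the branch sets of degree three, adding all unused nodes to $A$. It gives $5(2d-1)\le4$, that is, $d\le9/10$. ∎

## VI. Few Rounds versus Many Rounds

The strategy of Section IV approaches the optimum only as the number of rounds grows. On a ring, whether this is necessary depends on the parity of $K$.

**Theorem 6.1 (Number of rounds).** Let $\alpha=1$. Let the backhaul be a ring of $K\ge3$ nodes, each with one receiver, and let every link have $\kappa=s/2$ in both directions. Thus $\phi=1$ and $d=1$.

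(a) If $K$ is even, then $d_K=1$.

(b) If $K$ is odd, there is a constant $C_K$ such that for all $r\ge1$,

$$
1-\frac{C_K}{r}\ \le\ d_r\ \le\ 1-\frac1{K\big((K+3)r+1\big)} .
$$

*Proof:* For (a), choose a center. Each receiver quantizes its signal at the noise level and sends it to the center along a shortest path, with ties split equally. The center inverts $g$, decodes, and returns the messages. This takes $K$ rounds. The distances to the center sum to $K^2/4$. Time-sharing over all centers therefore puts load $K/4=s/2$ on each of the $2K$ directed links.

The lower bound in (b) follows from Lemma 5.4 and Theorem 4.5(c). The upper bound is proved in Appendix E. ∎

The reason for the upper bound is as follows. If $d=1-\epsilon$, the tight cuts force the traffic on each edge to be nearly a function of one fixed space of linear forms. Neither endpoint initially knows much about those forms. The information travelling around the ring can therefore grow by only $O(\epsilon)$ per round.

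## VII. Gain from Cooperation in Particular Networks

*Lines, rings and stars.* Let every link have capacity $\kappa$ in both directions. A line of $K$ receivers has $\phi=\kappa/s$, and a ring has $\phi=2\kappa/s$. A star with the receivers at its leaves has $\phi=\kappa$, so it follows the two-user curve (1) for every $K$.

*One-way rings.* If each link carries $\kappa$ clockwise only, then $\phi=\kappa/s$. The clockwise walks from $k$ to $k+s$ each contain more than half of the nodes, so they meet pairwise. They put $s$ wires on each link. The conclusions of Theorem 5.3 therefore hold here too. At $\alpha=1$, full cooperation requires exactly $\kappa=\lfloor K/2\rfloor$. Forwarding to a central processor and back requires $\kappa=K-1$.

*The network $K_{2,3}$.* Let $\alpha=1$, with one receiver per node and capacity $\kappa$ on each edge. Choose one of the two nodes of degree three at random as a center. Route every stream to it and back along a random shortest path. This puts $5/6$ wires on each directed link on average, so the backhaul supports rate $6\kappa/5$. Theorem 4.5 and (5) then agree:

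$$
d=\min\{1,\ \tfrac12+\tfrac35\kappa\}.
$$

The cut-set bound has slope $3/4$ in place of $3/5$.

*Complete graphs with odd $K$.* Let $\alpha=1$, with one receiver per node, and let $\beta=\frac1K\sum_{u\ne v}\kappa_{uv}$ be the load per user. The coefficients on the right of (5) sum to $2p^2+6p+6=(K^2+3)/2$. Averaging (5) over all relabelings of the nodes shows that $d=1$ requires

$$
\beta\ge\frac{2K(K-1)}{K^2+3}.
$$

For every odd $K\ge5$ this exceeds the lower bound $2(K-1)/(K+1)$ of [3]. It reduces the gap to the centralized load $2(K-1)/K$ from order $1/K$ to order $1/K^2$.

**Remark 7.1 (Scope).** These results concern the symmetric g.d.o.f. They do not give the whole region or a constant gap to capacity. For $\alpha$ outside $[2/3,2]$, Theorem 5.3 locates the point of saturation but does not determine the curve below it. We also do not determine the g.d.o.f. of general networks.

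## Appendix A: Proof of Lemma 4.1

Kleinbock [15, Theorem 1.1] proved a result that includes the following. Let $f_1,\dots,f_n$ be polynomials in complex variables $\xi$ such that $1,f_1,\dots,f_n$ are linearly independent over $\mathbb R$. For almost every $\xi$ and every $v>(n-1)/2$, the inequality

$$
\Big|a_0+\sum_{i\ge1}a_if_i(\xi)\Big|\le\big(\max_{i\ge1}|a_i|\big)^{-v}
$$

has finitely many integer solutions with $(a_1,\dots,a_n)\ne0$.

Also, almost every $\xi$ is a zero of no nonzero integer polynomial. Hence almost every $\xi$ has the following property. For each set of $\mu\ge2$ monomials containing 1 and each $\eta>0$, there is $c>0$ such that

$$
|P(\xi)|\ge c\,\|P\|_\infty^{\,1-\mu/2-\eta} \tag{8}
$$

for every nonzero integer polynomial $P$ on those monomials. Here $\|P\|_\infty$ is the largest absolute value of a coefficient. By Fubini's theorem, for almost every $g$ we can choose values for any number of auxiliary variables so that (8) holds. Fix such values.

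Transmitter $k$ sends

$$
x_k=c_0\sum_{\text{levels}}\mathsf{SNR}^{-a/2}\,X_k^i(\xi)/M,
$$

where $a$ is the depth of the level. A small constant $c_0$ ensures the power constraint.

For $\alpha\neq1$, the weaker links shift each level by $\delta$, onto the next level of the same chain. The last level of a chain moves to depth at least $q$. Thus, for every $\alpha$,

$$
y_k=c_0\,\mathsf{SNR}^{q/2}\sum_{\text{levels}}\mathsf{SNR}^{-a/2}\,Y_k^i(\xi)/M+O(1)+z_k .
$$

The coefficients of $Y_k^i$ are $O(M)$. By (8) with $\eta$ small, distinct candidates for $Y_k^i(\xi)/M$ differ by at least

$$
c'M^{-\mu/2-\eta}\ge c'\,\mathsf{SNR}^{-\omega/2+\epsilon/4}.
$$

On the same scale, the deeper levels and the noise contribute $O(\mathsf{SNR}^{-\omega/2}(1+|z_k|))$. Successive nearest-point detection from the top level is therefore correct whenever $1+|z_k|\le c''\,\mathsf{SNR}^{\epsilon/4}$. The probability of this event tends to one. ∎

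## Appendix B: Proof of Theorem 4.5

### A. Full Cooperation with One Circuit

Fix a universal circuit. We show that $q$ g.d.o.f. per user can be approached with load $\alpha$ per wire. Regard the entries of $g$ as indeterminates, and set

$$
\Gamma=g_{\rm off}\ \ (\alpha<1),\qquad\Gamma=g^{-1}\ \ (\alpha=1),\qquad\Gamma=g_{\rm off}^{-1}\ \ (\alpha>1).
$$

*1) The off-diagonal entries of $\Gamma$ are algebraically independent.* This is clear for $\alpha\le1$. For $\alpha>1$, consider the map that sends a matrix $Z$ with zero diagonal to the off-diagonal part of $Z^{-1}$. Differentiate it at the matrix $Z$ whose off-diagonal entries all equal 1, which is invertible.

A tangent vector in the kernel has the form $Z\operatorname{diag}(b)Z$ and has zero diagonal. Its diagonal is the vector $Zb$, so $b=0$. The differential is thus bijective, which proves the claim.

*2) The field.* Complete the off-diagonal entries of $\Gamma$ to a transcendence basis of $\mathbb Q(g)$. Use the $\Gamma_{kk}$ if $\alpha=1$, and the $g_{kk}$ otherwise. Send $\Gamma_{kj}$ to $T_{kj}$ for $k\ne j$, and send the $K$ added elements to the $T_{kk}$.

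By universality, this assignment extends to an embedding of $\mathbb Q(g)$ in an algebraic closure of $\mathbb Q(w)$. Identify $\mathbb Q(g)$ with its image, and let $\mathbb F=\mathbb Q(w,g)$. Then $\mathbb F$ is finite over $\mathbb Q(w)$, and $\Gamma-T$ is diagonal. Multiplication by $\Gamma$ therefore consists of one run of the circuit and a local correction. If $\alpha=1$, then $\mathbb F=\mathbb Q(w)$.

*3) The signals.* Complete $g$ to a transcendence basis $\xi$ of $\mathbb F$. Let $e_1,\dots,e_t$ be a basis of $\mathbb F$ over $\mathbb Q(\xi)$, and define

$$
\mathcal V_D=\Big\{\sum_iP_ie_i:\ P_i\in\mathbb Q[\xi],\ \deg P_i\le D\Big\}.
$$

Its dimension is $t\mu_D$, where $\mu_D$ is the number of monomials of degree at most $D$. For fixed $c$, we have $\mu_{D+c}/\mu_D=1+O(1/D)$.

A *frame* consists of $t$ channel uses. On each level, each transmitter sends an element of $\mathcal V_D$ with coefficients in $\{0,\dots,M-1\}$, one component $P_i$ per channel use. Apply Lemma 4.1 with $\mu=\mu_{D+1}$. Multiplication by $g_{kj}$ acts componentwise, so the receivers obtain the outputs (3) as elements of $\mathbb F$.

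*4) Decoding.* Each chain is processed from the top.

- If $\alpha<1$, the first level is free of interference. Once $X^{i-1}$ is decoded, the nodes compute $\Gamma X^{i-1}$, subtract it from $Y^i$, and divide by the direct gains. This takes $\ell-1$ runs of the circuit.
- If $\alpha=1$, one run gives $X^1=\Gamma Y^1$.
- If $\alpha>1$, receiver $k$ subtracts $g_{kk}X_k^{i-1}$ from $Y_k^i$. Multiplying the result by $\Gamma$ gives $X^i$. This takes $\ell$ runs.

By (2), the widths of all runs sum to $\alpha$ in each case.

*5) Cost of a run.* The inputs of each run lie in $\mathcal V_{D+1}$. Each entry of $(I-W_1)^{-1}W_2$ acts on the basis $(e_i)$ by a fixed matrix over $\mathbb Q(\xi)$. After clearing denominators, all wire signals therefore lie in

$$
\mathcal S=P^{-1}\mathcal V_{D+c},
$$

where the polynomial $P$ and the constant $c$ do not depend on $D$.

Apply Lemma 4.3. Each transmitted coordinate is a fixed rational linear combination of the integer data, so it takes $O(M)$ values. A node whose observations are inconsistent sends a default value.

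Now normalize by $t\log\mathsf{SNR}$ and let $\mathsf{SNR}\to\infty$. A level carries rate $(\omega-\epsilon)\mu_D/\mu_{D+1}$. A run puts load $(\omega-\epsilon)\mu_{D+c}/\mu_{D+1}$ on each wire.

*6) Reliability and rounds.* Successive frames form a memoryless channel from the data to their estimates, with frame error probability tending to zero. Take independent uniform data. By Fano's inequality, each user's mutual information per frame is asymptotic to the entropy of its data. Independent random outer codes achieve these mutual informations, and all frames are processed in parallel.

Letting $\epsilon\to0$, we obtain $q-O(1/D)$ g.d.o.f. with load $\alpha+O(1/D)$ per wire. Staying idle for a fraction $O(1/D)$ of the time reduces the load below $\alpha$. Time-sharing over circuits and letting $D\to\infty$ proves (a).

If $\alpha=1$, the elements of $\mathcal S$ are rational functions of $w$ with a common denominator and numerators of degree $O(D)$. Hence $\operatorname{ord}$ takes $O(D)$ values on $\mathcal S\setminus\{0\}$, and the protocol has $O(D)$ rounds. Taking $D$ proportional to $r$ proves (c).

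### B. No Cooperation

We show that $q-\alpha/2$ g.d.o.f. are achievable without the backhaul when $2/3\le\alpha\le2$.

For $\alpha=1$ this is real interference alignment [5]. Let the inputs be polynomials of degree at most $D$ in the cross gains only. Then $X_k$ is the coefficient of $g_{kk}$ in $Y_k$. Each receiver sees asymptotically twice as many monomials as each transmitter uses, so Lemma 4.1 gives $1/2$.

For $\alpha\neq1$, use a chain of length $\ell$ twice, with level vectors $\mathbf e_i$ and $\mathbf e'_i$. Let $J$ shift each level down by one and annihilate level $\ell$. For every $\ell\ge2$ there is an $\ell$-dimensional space $\mathcal B_\ell$, supported on levels $1,\dots,\ell-1$, such that $\mathcal B_\ell\cap J\mathcal B_\ell=0$. Take

$$
\mathcal B_2=\operatorname{span}(\mathbf e_1,\mathbf e_1'),\qquad\mathcal B_3=\operatorname{span}(\mathbf e_1,\ \mathbf e'_2,\ \mathbf e_1'+\mathbf e_2).
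$$

To obtain $\mathcal B_{\ell+2}$, move $\mathcal B_\ell$ down two levels and add $\mathbf e_1,\mathbf e'_1$. The generators have disjoint supports, and each carries one data polynomial.

If $1<\alpha\le2$, all chains have $\ell\ge2$, and every transmitter uses $\mathcal B_\ell$. By (3), the interference lies in $\mathcal B_\ell$ and the desired signal lies in $J\mathcal B_\ell$. Since $J$ is injective on $\mathcal B_\ell$, the data are recovered. The rate is $\sum\omega\ell/2=\alpha/2$.

If $2/3\le\alpha<1$, all chains have $\ell\ge3$, and every transmitter uses $\mathcal B_{\ell-1}\oplus\operatorname{span}(\mathbf e_\ell,\mathbf e'_\ell)$. The interference lies in $J\mathcal B_{\ell-1}$, which meets this space trivially. The rate is $\sum\omega(\ell+1)/2=1-\alpha/2$.

### C. Time-Sharing

Use full cooperation for a fraction $\min(1,\lambda/\alpha)$ of the time, divided among the circuits according to their probabilities. Use no cooperation for the remaining time. The link constraints hold by Definition 4.4, and the rate is $q-\frac12(\alpha-\lambda)^+$. This proves (b). ∎

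## Appendix C: Proofs of Lemmas 5.1 and 5.2

### A. Proof of Lemma 5.1

The bound $d\le q$ holds even for a single transmitter observed by all $K$ receivers.

Fix $U$ with $t=n(U)$ and $1\le t\le K/2$. Let $S$ be its set of receivers, and let $S'$ be a set of $t$ other users. Reveal all messages outside $S\cup S'$ to every node, and remove their signals. Put

$$
\zeta=\sqrt{\mathsf{INR}}\,g_{SS'}x_{S'}+z_S .
$$

The messages $m_S$ are decoded from $y_S$ and the symbols entering $U$. The messages $m_{S'}$ can be decoded from all the outputs together. Fano's inequality gives

$$
\begin{aligned}
tNR&\le h(y_S)-h(\zeta)+N\kappa(U^c,U)\log\mathsf{SNR}+o(N),\\
tNR&\le h(\zeta)-h(z_S)+I(x_{S'};y_{S^c}\mid\zeta,m_S)+o(N).
\end{aligned}
$$

The power constraint gives $h(y_S)-h(z_S)\le tNq\log\mathsf{SNR}+O(N)$.

Given $m_S$, the signal $y_{S^c}$ is a stochastically degraded version of $\tilde x=x_{S'}+c\,\mathsf{SNR}^{-q/2}z'$. Here $z'$ is independent unit Gaussian noise and $c>0$ is a small constant. Since $g_{SS'}$ is invertible, $\zeta$ yields an estimate of $\tilde x$ with mean square error $O(1/\mathsf{INR})$ per symbol. Hence

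$$
I(x_{S'};y_{S^c}\mid\zeta,m_S)\le h(\tilde x\mid\zeta)-h(\tilde x\mid x_{S'})\le tN(q-\alpha)\log\mathsf{SNR}+O(N).
$$

Adding the two Fano bounds gives $2d\le2q-\alpha+\kappa(U^c,U)/t$. Minimizing over $U$ proves the lemma. ∎

### B. Entropy Estimates for $\alpha=1$

These estimates are used both here and in Appendix E. Take a sequence of strategies with $\mathsf{SNR}\to\infty$, vanishing error probability, and $R/\log\mathsf{SNR}\to d$.

Let $[\cdot]$ round real and imaginary parts down to integers. Put $\bar y=[y]$ and $f=y-\bar y$, where $y$ is the collection of all received blocks. We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information **conditioned on $f$ and divided by $N\log\mathsf{SNR}$**. Terms that vanish along the sequence are omitted. We say that $X$ *determines* $X'$ if $\mathsf H(X'\mid X)\to0$.

For a linear form $a$ on $\mathbb C^K$, let $\langle a\rangle$ be the sequence $[\sqrt{\mathsf{SNR}}\,a(x)]$. For a space $\Lambda$ of forms, let $\langle\Lambda\rangle$ collect these sequences over a fixed basis. Let $g_k$ be the $k$th row of $g$.

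The *view* $Z_U$ of a node set $U$ consists of the $\bar y_k$ of its receivers and all symbols entering $U$. Let $L_U$ be the span of the forms $x\mapsto x_k$ and $g_k$ over the receivers $k$ in $U$. Given $f$, every backhaul symbol is an exact function of $\bar y$.

**(E1)** *We have $\mathsf H(\langle\Lambda\rangle)\le\dim\Lambda$. Rounded forms determine the rounding of any form in their span. The sequences $\bar y_k$ and $\langle g_k\rangle$ determine each other.*

The first statement follows from the power constraint. For the others, rounding errors and noise have bounded second moments, and an integer variable with bounded second moment has bounded entropy. Since $g$ is invertible, it follows that $\bar y$ and the rounding of any basis of forms determine each other.

**(E2)** *$Z_U$ determines $\langle L_U\rangle$.*

This follows from (E1) and Fano's inequality.

**(E3)** *$\mathsf H(\bar y)\ge Kd$.*

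Each entry of $f$ lies in a unit square, so $h(f)\le0$. Given the messages, its entries are independent translates of a Gaussian variable reduced modulo $\mathbb Z^2$. Thus $I(m;f)=O(N)$. Now apply Fano's inequality and $I(m;y)\le I(m;f)+H(\bar y\mid f)$.

**(E4)** *Suppose that $L_{U_1},\dots,L_{U_t}$ have dimension $K-1$ and annihilate linearly independent vectors $b_1,\dots,b_t$, respectively. If each $Z_{U_i}$ determines $X$, then*

$$
\sum_i\mathsf H(\bar y\mid Z_{U_i})\le\mathsf H(\bar y\mid X).
$$

To see this, choose forms with $a_j(b_i)=1$ if $i=j$ and $0$ otherwise. Then $a_j\in L_{U_i}$ for $j\ne i$, and $a_i$ together with $L_{U_i}$ spans all forms. By (E1) and (E2),

$$
\mathsf H(\bar y\mid Z_{U_i})\le\mathsf H\big(\langle a_i\rangle\mid X,\langle a_1\rangle,\dots,\langle a_{i-1}\rangle\big).
$$

The right sides sum to $\mathsf H(\langle a_1\rangle,\dots,\langle a_t\rangle\mid X)\le\mathsf H(\bar y\mid X)$.

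### C. Proof of Lemma 5.2

Put $U_i=B\cup C_i$. The linear-algebraic hypothesis of (E4) is a Zariski-open condition on $g$. It holds for a permutation matrix that exchanges the receivers of $A$ with those of $B$ and permutes the three receivers of $C$ cyclically. It therefore holds for almost every $g$.

Each $Z_{U_i}$ determines $Z_B$. By (E4) and (E3),

$$
\sum_{i=1}^3\mathsf H(Z_{U_i})-\mathsf H(Z_B)\ge2\mathsf H(\bar y)\ge2Kd. \tag{9}
$$

List all backhaul symbols $u_1,u_2,\dots$ in an order consistent with the rounds. Let $Z_U^\tau$ be the part of the view available before $u_\tau$. The chain rule gives the exact identity

$$
\mathsf H(Z_U)=\mathsf H(\bar y_U)+\sum_{\tau:\ u_\tau\text{ enters }U}\mathsf H(u_\tau\mid Z_U^\tau).
$$

Substitute this into the left side of (9). The channel outputs contribute at most $2\mathsf H(\bar y_B)+3\le K$.

Given $f$, the past view $Z_B^\tau$ is an exact function of $Z_{U_i}^\tau$. Hence $\mathsf H(u_\tau\mid Z_{U_i}^\tau)\le\mathsf H(u_\tau\mid Z_B^\tau)$. The symbols contribute as follows.

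- A symbol from $A$ to $B$ enters $B$ and all three $U_i$. It contributes at most $2\mathsf H(u_\tau)$.
- A symbol from $C_j$ to $B$ enters $B$ and two of the $U_i$. It contributes at most $\mathsf H(u_\tau)$.
- A symbol sent to $C_i$ from $A$, or from $C_j$ with $j\ne i$, enters only $U_i$. It contributes at most $\mathsf H(u_\tau)$.

No other symbol enters any of the four sets. The left side of (9) is thus at most $K$ plus the right side of (5). ∎

## Appendix D: Proof of Lemma 5.5

### A. Reduction to One Block

By (7), all receivers lie in one component, so we may assume that the graph is connected. Form the tree whose vertices are the nodes and the blocks of the graph, with each node adjacent to the blocks containing it. Weight each node by its number of receivers. Take a centroid $Q$ of this tree, that is, a vertex whose removal leaves components of weight at most $K/2$. It is a single node or a block.

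Each component of the graph outside $Q$ is attached to a single node $v\in Q$ and holds at most $K/2$ receivers. Every subset $U$ of such a component satisfies $\kappa(U,U^c)\ge n(U)$. By the max-flow min-cut theorem, the receivers of the component can simultaneously send one unit of flow each to $v$, with no edge used in both directions.

Choose a path for each receiver according to this flow, and lay wires along it in both directions. These wires respect the capacities on average and use no edge of $Q$. When they simply forward signals, they move the receiver's input and output to $v$. Adding them to a universal circuit for the relocated receivers gives a universal circuit, since a polynomial relation among the transfer entries would survive this specialization.

The network $Q$ with the relocated receivers satisfies (7), because its cuts extend to cuts of the whole graph with the same capacity. If $Q$ is a block, each of its nodes now holds at most $K/2$ receivers.

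A graph containing no subdivision of $K_4$ or $K_{2,3}$ is outerplanar [16]. A 2-connected graph other than $K_4$ that contains a subdivision of $K_4$ contains one with a subdivided edge, and hence has a $K_{2,3}$ minor. So $Q$ is outerplanar or equal to $K_4$. Lemma 5.4 covers the first case. If $Q$ is a single node, no further wires are needed.

### B. Extreme Capacities on $K_4$

Let node $i$ hold $n_i\le K/2$ receivers. Condition (7) and nonnegativity define a polyhedron in the six capacities, with seven cut constraints. Each of its points dominates a convex combination of its vertices, so it suffices to treat a vertex.

If some capacity is zero, the graph is outerplanar and Lemma 5.4 applies. Otherwise at least six cut constraints are tight. Write $c(U)=\kappa(U^c,U)$, so that

$$
2\kappa_{ij}=c(\{i\})+c(\{j\})-c(\{i,j\}). \tag{10}
$$

Suppose that all four one-node cuts were tight. Some two-node cut would be tight too. Applying (10) to a side of it with at most $K/2$ receivers would give a zero capacity.

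Hence, after relabeling, the tight cuts are $\{1\},\{2\},\{3\}$ and all three two-node cuts. Positivity and (10) give

$$
2\kappa_{ij}=2n_i+2n_j-K,\qquad\kappa_{i4}=n_4\qquad(i,j\in\{1,2,3\},\ i\ne j).
$$

### C. A Universal Circuit for These Capacities

For $i=1,2,3$, put $n_4$ wires in each direction between $i$ and 4. For each pair $i,j\in\{1,2,3\}$, put $2\kappa_{ij}$ *triangle wires* between $i$ and $j$. Node $i$ meets $2(n_i-n_4)$ triangle wires, so they have an Eulerian orientation. Choosing this orientation or its reverse with equal probability meets the capacities. We show that any Eulerian orientation gives a universal circuit.

Select $n_4$ *star receivers* at each of the four nodes, and define $w_0$ as follows. The $4n_4$ star inputs are forwarded to node 4. There they are multiplied by a matrix $Z$ with no zero minor, and the results are returned to the star outputs. Each triangle wire forwards one of the remaining inputs at its tail to one of the remaining outputs at its head, bijectively. At this point $W_1$ is nilpotent.

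By (4), the image of the differential contains each of the four blocks of the transfer matrix.

- *Star inputs to star outputs.* Vary $Z$.
- *Triangle inputs to triangle outputs.* Any two triangle wires share a node, so the argument of Lemma 4.6 applies.
- *Star inputs to the output of a triangle wire between $i$ and $j$.* That output can be perturbed at both $i$ and $j$. The rows available there include the $2n_4$ unit rows of the star inputs at $i,j$, and the $2n_4$ rows of $Z$ returned to $i,j$. They span all rows on the star inputs, because the relevant $2n_4\times2n_4$ minor of $Z$ is nonzero.
- *The input of that wire to the star outputs.* This input is available at both $i$ and $j$. It can be added to the star outputs there, or to the wires leading to node 4. The responses are $2n_4$ unit columns and $2n_4$ columns of $Z$. They span all columns on the star outputs for the same reason.

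The differential is onto, so the circuit is universal. ∎

## Appendix E: Proof of the Upper Bound in Theorem 6.1

Let $K=2s+1$. Use the notation of Appendix C-B for a sequence of $r$-round strategies that achieves $1-\epsilon$ g.d.o.f. By (E1) and (E3), every space $\Lambda$ of forms satisfies

$$
\dim\Lambda-K\epsilon\le\mathsf H(\langle\Lambda\rangle)\le\dim\Lambda. \tag{11}
$$

*1) The space attached to an edge.* An *arc* is a set of $s$ consecutive nodes. Exactly $s+1$ arcs contain an endpoint of a given edge $e$. Let $\Lambda_e$ be the intersection of their spaces $L_U$. For almost every $g$ the following hold.

(i) Each of the $K$ arcs has $\dim L_U=K-1$, and the $K$ annihilated vectors are linearly independent. In particular $\dim\Lambda_e=s$.

(ii) If $k$ is an endpoint of $e$, then $g_k\notin\Lambda_e$.

Condition (i) is Zariski-open, and each instance of (ii) is Zariski-open where (i) holds. It is therefore enough to give examples. Take $g_k(x)=x_{k+s}$. The arc starting at $i$ annihilates the coordinate vector with index $i-1$, which gives (i). For $e=\{k,k+1\}$, the space $\Lambda_e$ is spanned by $x_{k+1},\dots,x_{k+s}$, so it does not contain $g_{k+1}$. The reflected example handles the other endpoint.

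*2) The traffic on an edge is nearly determined.* Let $E_e$ be all symbols sent on $e$ in either direction. An arc $U$ has $s$ receivers and incoming capacity $s$. Hence $\mathsf H(Z_U)\le2s$ and $\mathsf H(\bar y\mid Z_U)\ge1-K\epsilon$.

The view of each arc containing an endpoint of $e$ determines $(E_e,\langle\Lambda_e\rangle)$. By (E4),

$$
\mathsf H(\bar y\mid E_e,\langle\Lambda_e\rangle)\ge(s+1)(1-K\epsilon).
$$

On the other hand $\mathsf H(\bar y\mid\langle\Lambda_e\rangle)\le s+1$, and $\bar y$ determines $E_e$. Subtracting gives

$$
\mathsf H(E_e\mid\langle\Lambda_e\rangle)\le(s+1)K\epsilon. \tag{12}
$$

By (ii) and (11), each endpoint $k$ of $e$ also satisfies

$$
\mathsf I(\bar y_k;\langle\Lambda_e\rangle)\le K\epsilon. \tag{13}
$$

*3) Growth per round.* Let $u_{jk}^t$ be the symbol sent from $j$ to $k$ in round $t$. Let $E_e^t$ be the symbols on $e$ in the first $t$ rounds. For $e=\{j,k\}$ define

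$$
\Delta_{jk}^t=\sum_{\tau=1}^t\mathsf H(u_{jk}^\tau\mid E_e^{\tau-1}).
$$

Let $i,j,k$ be consecutive nodes in either direction, with $e'=\{i,j\}$ and $e=\{j,k\}$. We claim that

$$
\Delta_{jk}^{t+1}\le\Delta_{ij}^t+(s+2)K\epsilon. \tag{14}
$$

Write $X=\langle\Lambda_e\rangle$ and $P^t=(\bar y_j,E_{e'}^t)$, and consider the potential

$$
\Phi^t=\mathsf I(P^t;X\mid E_e^t).
$$

Abbreviate $u=u_{jk}^{t+1}$ and $u'=u_{kj}^{t+1}$. Given $f$, both symbols sent by $j$ in round $t+1$ are functions of $(P^t,E_e^t)$. The chain rule therefore gives

$$
0\le\mathsf I(P^t;X\mid E_e^t,u)=\Phi^t-\mathsf H(u\mid E_e^t)+\mathsf H(u\mid X,E_e^t). \tag{15}
$$

Conditioning also on $u'$ increases this mutual information by at most $\mathsf H(u'\mid X,E_e^t,u)$. Replacing $P^t$ by $P^{t+1}$ then increases it by at most $\mathsf H(u_{ij}^{t+1}\mid E_{e'}^t)$. Thus

$$
\Phi^{t+1}\le\Phi^t-\mathsf H(u\mid E_e^t)+\mathsf H(u_{ij}^{t+1}\mid E_{e'}^t)+\mathsf H(u,u'\mid X,E_e^t).
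$$

Sum this inequality over the first $t$ rounds, and use (15) for round $t+1$. The result is

$$
\Delta_{jk}^{t+1}\le\Phi^0+\Delta_{ij}^t+\mathsf H(E_e\mid X).
$$

Together with (12) and (13), this proves (14).

*4) Conclusion.* By (14) and induction, $\Delta_{jk}^r\le r(s+2)K\epsilon$ on every directed link. The view of node $k$ determines $\langle L_{\{k\}}\rangle$, and $L_{\{k\}}$ has dimension two. By (11) and the chain rule,

$$
2-K\epsilon\le\mathsf H(Z_{\{k\}})\le1+\Delta^r_{k-1,k}+\Delta^r_{k+1,k}\le1+2r(s+2)K\epsilon .
$$

Since $2(s+2)=K+3$, we obtain $\epsilon\ge1/\big(K((K+3)r+1)\big)$. ∎
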